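\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Private Bayesian Persuasion with a Monotone Submodular Sender:\\ Tight Value-Oracle Ratios at Every Persuasion Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An informed sender signals privately to agents who each decide whether to adopt a product. There are no externalities, the prior is listed explicitly, and the sender's utility is a nonnegative monotone submodular function of the set of adopters, given by a value oracle. The best known guarantees are $1-1/e$ for two states of nature, and $1-1/e$ with an additive loss for more states. We improve both.

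Let $p$ be the smallest positive persuasion level of an agent. For any number of states we give a deterministic polynomial-time algorithm with no additive loss and ratio $\rho(p)>1-1/e$. Here $\rho(p)=1-(1-p)^{1/p}$ for $p\le 1/2$ and $\rho(p)=1-(1-p)/(\sqrt p+\sqrt{1-p})^2$ for $p\ge 1/2$. If the sender's utility may depend on the state, then for every rational $p\in(0,1)$ a constant improvement requires exponentially many queries.

For two states, we show that independent signals attain the best ratio possible with polynomially many queries. This ratio exceeds $\rho(p)$ exactly when $1/p$ is not an integer. For $1/2\le p<1$ it is at least $1-(1-p)p^{p/(1-p)}$, with equality when $1/(1-p)$ is an integer.
\end{abstract}

\section{Introduction}

A firm that launches a product usually knows more about it than its customers do, and it can address each customer separately. What the firm earns depends on which customers it wins. Early adopters influence overlapping groups of people, so in the standard models of viral marketing this dependence is monotone and submodular~\cite{KKT}.

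Private Bayesian persuasion~\cite{KG,AB} is a model of this situation. A \emph{sender} commits to a randomized rule that turns the state of nature into one private signal per \emph{agent}. Each agent updates her belief and decides whether to adopt. Babichenko and Barman~\cite{BB} proved that, with two states and a monotone submodular sender, a $(1-1/e-\varepsilon)$ fraction of the optimal revenue can be obtained in polynomial time. They also showed that no constant above $1-1/e$ is achievable unless $\mathrm{P}=\mathrm{NP}$, and they asked about more than two states. Dughmi and Xu~\cite{DX} removed the $\varepsilon$ for two states by signaling independently to the agents. For many states and sender utilities in $[0,1]$, they obtained revenue $(1-1/e)\OPT-\varepsilon$.

The instances that rule out a constant above $1-1/e$ have agents who are almost impossible to persuade. The relevant parameter is an agent's \emph{persuasion level}: the largest probability with which the sender can recommend the product when it is bad for the agent, and still be obeyed. In those instances the levels tend to zero. Yet a level is determined by the prior and the agent's own payoffs, and it need not shrink as the market grows. What fraction of the optimal revenue can be secured at a given persuasion level? Does the answer depend on the number of states?

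\medskip
\noindent{\bf Our Results and Techniques:} Throughout, agents have two actions and no externalities, the prior is explicit, and the sender's utility is nonnegative, monotone, submodular and accessed by value queries. Let $p$ be the smallest positive persuasion level in the instance, and define
\begin{equation}\label{eq:rho}
\rho(p):=\begin{cases}
1-(1-p)^{1/p} & \text{if } 0<p\le 1/2,\\[4pt]
1-\dfrac{1-p}{(\sqrt p+\sqrt{1-p})^2} & \text{if } 1/2\le p\le 1.
\end{cases}
\end{equation}
This function increases strictly from its limit $1-1/e$ at $0$ to $\rho(1)=1$.

For any number of states, we compute deterministically, in polynomial time, a policy with revenue at least $\rho(p)\OPT$ (Theorem~\ref{thm:alg}). The guarantee is purely multiplicative and exceeds $1-1/e$ on every instance. When the sender's utility may depend on the state, as in~\cite{DX}, beating it by a constant takes exponentially many queries, for every rational $p\in(0,1)$ (Theorem~\ref{thm:hard}).

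In the two-state model of~\cite{BB} one can usually do better still. We show that independent signals achieve the optimal value-oracle ratio $\kappa(p)$, and that $\kappa(p)>\rho(p)$ if and only if $1/p$ is not an integer (Theorem~\ref{thm:two}). For $1/2\le p<1$ we prove $\kappa(p)\ge 1-(1-p)p^{p/(1-p)}$, with equality when $1/(1-p)$ is an integer. The table gives some optimal ratios. The earlier guarantee in each case is $1-1/e\approx0.632$.

\begin{center}
\begin{tabular}{l|cccc}
level $p$ & $1/3$ & $1/2$ & $2/3$ & $9/10$\\ \hline
many states & $19/27\approx0.704$ & $3/4$ & $2\sqrt2-2\approx0.828$ & $15/16\approx0.938$\\
two states & $19/27\approx0.704$ & $3/4$ & $23/27\approx0.852$ & $\approx0.961$
\end{tabular}
\end{center}

Our algorithms keep the policy as an explicit distribution of small support, so they need no sampling and no rounding. For $p\le1/2$ we enlarge the recommended sets greedily. For $p>1/2$ we settle the agents one at a time, and a price argument shows that each agent's incentive constraint can be met without lowering a potential. The strict two-state gap comes from a rigidity argument: a sequence of functions approaching the ratio $1-(1-p)^{1/p}$ must have a prescribed limit, and that limit is unbounded unless $1/p$ is an integer.

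For $p<1/2$ this argument gives no numerical bound on $\kappa(p)-\rho(p)$. We also leave open a closed form for $\kappa(p)$ when neither $1/p$ nor $1/(1-p)$ is an integer.

\subsection{Additional Related Work}

Castiglioni et al.~\cite{CMCG,CMG} extend the ratio $1-1/e$, with an additive loss, to agents with private types. Zabarnyi~\cite{Zab} uses the $(1-1/e)$-approximate private policy to persuade agents arranged in a forest.

The curve $\rho$ is not new. It arises in submodular maximization under a single cardinality constraint that admits a $p$ fraction of the elements. For that problem Filmus, Schwartz and Smal~\cite{FSS} derive the first branch of~\eqref{eq:rho} from the measured continuous greedy algorithm~\cite{FNS}, and prove the second branch as a hardness bound. Feldman and Kuhnle~\cite{FK} close the remaining gaps. Persuasion has a separate weighted constraint for each agent, and we attain $\rho(p)$ under all of them at once, deterministically and with no error term.

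We borrow several tools. Our first algorithm adapts~\cite{FNS}. Our second adapts the double greedy algorithm~\cite{BFNS}, with the asymmetric weights that Qi~\cite{Qi} uses in its analysis. Keeping supports small by means of extreme points is an idea of Buchbinder and Feldman~\cite{BF}. Our lower bounds follow the symmetry method of~\cite{MSV,Von13}, with base functions of the kind used in~\cite{FSS,FK}.

The quantity $\kappa(p)$ is a correlation gap~\cite{ADSY}, which is the tool behind the two-state result of~\cite{DX}. The inequality $\kappa(p)\ge1-(1-p)^{1/p}$ follows from standard arguments; see~\cite{Von08,FNS}. To our knowledge, the two improvements on it in Section~\ref{sec:two} are new.

\section{Notations and Preliminaries}

The agents are $[n]=\{1,\dots,n\}$. The state $\omega$ is drawn from a finite set $\Omega$ with probabilities $\lambda_\omega>0$. In state $\omega$, agent $i$ gains $u_i(\omega)$ by adopting rather than not adopting, and the sender receives $V_\omega(S)\ge0$ if $S$ is the set of adopters. Write $f(i\mid S):=f(S\cup\{i\})-f(S)$. Each $V_\omega$ is monotone and submodular: $V_\omega(i\mid S)\ge V_\omega(i\mid T)\ge0$ whenever $S\subseteq T$. The model of~\cite{BB} has two states and the same utility $V$ in both.

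A policy maps each state to a distribution over profiles of private signals. An agent adopts if and only if the expectation of $u_i(\omega)$ given her signal is nonnegative. The revenue of a policy is the sender's expected utility, and $\OPT$ is the largest revenue. All input numbers and oracle answers are rational. ``Polynomial'' means polynomial in $n$, $|\Omega|$ and the bit length of these numbers.

Let $\Omega_i:=\{\omega:u_i(\omega)<0\}$ be the states that are bad for $i$, and put
\[
u_i^+:=\sum_{\omega\notin\Omega_i}\lambda_\omega u_i(\omega),\qquad
u_i^-:=\sum_{\omega\in\Omega_i}\lambda_\omega|u_i(\omega)|,\qquad
w_{i\omega}:=\frac{\lambda_\omega|u_i(\omega)|}{u_i^-}\quad(\omega\in\Omega_i).
\]
The \emph{persuasion level} of $i$ is $a_i:=\min\{1,u_i^+/u_i^-\}$, with $a_i:=1$ if $\Omega_i=\emptyset$. For two states this agrees with~\cite{AB,BB}. The \emph{level of the instance}, $p$, is the smallest positive $a_i$, or $1$ if there is none.

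Only the agents in $I:=\{i:0<a_i<1\}$ require a decision. Define
\[
N_\omega:=\{i\in I:\omega\in\Omega_i\},\qquad
A_\omega:=\{i:u_i(\omega)\ge0\text{ or }a_i=1\},\qquad
f_\omega(S):=V_\omega(A_\omega\cup S)
\]
for $S\subseteq N_\omega$. Each $f_\omega$ is nonnegative, monotone and submodular. For $i\in I$ let
\[
P_i:=\Big\{x\in[0,1]^{\Omega_i}:\sum_{\omega\in\Omega_i}w_{i\omega}x_\omega\le a_i\Big\},\qquad P:=\prod_{i\in I}P_i.
\]
A \emph{plan} consists of a distribution $\mu_\omega$ on subsets of $N_\omega$ for each $\omega$. It is \emph{feasible} if its vector of marginals $x_{i\omega}:=\Pr_{S\sim\mu_\omega}[i\in S]$ lies in $P$. Its \emph{value} is $\sum_\omega\lambda_\omega\E_{S\sim\mu_\omega}f_\omega(S)$. The next lemma is the usual revelation argument~\cite{AB,DX}.

\begin{lemma}\label{lem:plan}
Every policy satisfies $\sum_{\omega\in\Omega_i}w_{i\omega}\Pr[i\text{ adopts}\mid\omega]\le a_i$ for all $i$. For a feasible plan, recommending adoption to $A_\omega\cup S$ with $S\sim\mu_\omega$ earns at least the value of the plan. Moreover, $\OPT$ is the largest value of a feasible plan.
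\end{lemma}

\begin{proof}
Under any policy $\E[u_i(\omega)1_{\{i\text{ adopts}\}}]\ge0$. The states outside $\Omega_i$ contribute at most $u_i^+$, which gives the first claim.

Under the stated recommendations, $\E[u_i(\omega)1_{\{i\text{ is told to adopt}\}}]\ge u_i^+-a_iu_i^-\ge0$. So an agent who is told to adopt does so, and additional adopters can only help.

Finally, by the first claim an agent with $a_i=0$ never adopts in a bad state. The adopters of any policy therefore lie in $A_\omega\cup N_\omega$. Their intersection with $N_\omega$ defines a feasible plan whose value is at least the revenue of the policy.
\end{proof}

If $p=1$ then $I=\emptyset$ and the only plan is optimal. From now on $0<p<1$.

For $f:2^N\to\R_+$, the \emph{multilinear extension} $F(x)$ is the expectation of $f(S)$ when each $i$ belongs to $S$ independently with probability $x_i$. If $f$ is monotone and submodular, then $F$ has nonnegative first and nonpositive second partial derivatives~\cite{CCPV}. In particular, $F$ is concave along nonnegative directions. The \emph{concave closure} $f^+(x)$ is the maximum of $\E f(O)$ over random sets $O$ with marginals at most $x$. By monotonicity the maximum is attained with marginals exactly $x$. We write $\one$ for the all-ones vector and $\one_S$ for the indicator vector of $S$.

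\section{Many States of Nature}

This section shows that $\rho(p)$ is the optimal ratio when the number of states is unrestricted. It is convenient to put
\begin{equation}\label{eq:r}
r:=\frac{\sqrt{1-p}}{\sqrt p+\sqrt{1-p}},\qquad\text{so that}\qquad pr^2=(1-p)(1-r)^2.
\end{equation}
Then $\rho(p)=1-r^2$ for $p\ge1/2$.

\subsection{Approximation Algorithm for Many States}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, given an instance of level $p$ with any number of explicitly listed states and nonnegative monotone submodular utilities $V_\omega$, outputs a policy with revenue at least $\rho(p)\OPT$.
\end{theorem}

\noindent\emph{Proof outline of Theorem~\ref{thm:alg}.} For $p\le1/2$ we repeatedly add a random agent to the recommended set. Adding an agent who is already present uses none of her persuasion level, so the process can run longer than a ratio of $1-1/e$ requires. For $p>1/2$ we keep a lower and an upper bound on the recommended set, and close the gap between them one agent at a time.

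\subsubsection{Proof of Theorem~\ref{thm:alg}}

By Lemma~\ref{lem:plan}, it suffices to prove the following two lemmas. In both proofs, $O_\omega$ is drawn from an optimal plan, independently of the plan under construction, and $x^*\in P$ is the vector of its marginals.

\begin{lemma}\label{lem:low}
If $p\le1/2$, a feasible plan of value at least $(1-(1-p)^{1/p})\OPT$ can be computed deterministically in polynomial time.
\end{lemma}

\begin{proof}
Assume $n\ge2$, adding a dummy agent if needed. Start with every $\mu_\omega$ concentrated on $\emptyset$. One round, applied to a feasible plan with marginals $x$, is as follows.
\begin{enumerate}
\item Compute $g_{i\omega}:=\E_{S\sim\mu_\omega}f_\omega(i\mid S)$ and a vertex $z$ of $P$ that maximizes $\sum_{i,\omega}\lambda_\omega g_{i\omega}z_{i\omega}$.
\item Let $\delta$ be the largest number in $[0,1/n]$ for which the vector $x'_{i\omega}:=x_{i\omega}+\delta z_{i\omega}(1-x_{i\omega})$ lies in $P$.
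\item Replace $\mu_\omega$ by the law of the following set. Draw $S\sim\mu_\omega$. Independently select at most one agent of $N_\omega$, selecting $i$ with probability $\delta z_{i\omega}$, and add her to $S$. The new marginals are $x'$.
\item Among the distributions on the support of $\mu_\omega$ that have these marginals, find an extreme point that maximizes $\E f_\omega$, and make it the new $\mu_\omega$. Its support has at most $n+1$ sets.
\end{enumerate}
Stop after $2n$ rounds, or earlier after a round with $\delta<1/n$.

The plan is always feasible. If round $t$ uses $z^t$ and $\delta_t$, then
\begin{equation}\label{eq:marg}
1-x_{i\omega}=\prod_t(1-\delta_tz^t_{i\omega}).
\end{equation}
Every $\delta_t$ but the last is $1/n$, and every $z^t$ is a vertex of $P$, so the marginals have polynomial bit length. So do the probabilities in Step~4, which are basic solutions of a $0/1$ system with these marginals on the right. Hence the running time is polynomial.

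Let $W$ be the value before a round. Step~3 adds at most one agent, so it raises the value by exactly $\delta\sum_{i,\omega}\lambda_\omega g_{i\omega}z_{i\omega}$. Step~4 does not lower it. By the choice of $z$, submodularity and monotonicity,
\[
\sum_{i,\omega}\lambda_\omega g_{i\omega}z_{i\omega}\ \ge\ \sum_{i,\omega}\lambda_\omega g_{i\omega}x^*_{i\omega}\ =\ \sum_\omega\lambda_\omega\,\E\sum_{i\in O_\omega}f_\omega(i\mid S)\ \ge\ \OPT-W.
\]
The initial value is nonnegative. The final value is therefore at least $(1-q)\OPT$, where $q:=\prod_t(1-\delta_t)$.

If there are $2n$ rounds with $\delta=1/n$, then $q\le e^{-2}<1/4\le(1-p)^{1/p}$. Otherwise $\sum_\omega w_{i\omega}x_{i\omega}=a_i$ at the end, for some $i\in I$. The weighted AM--GM inequality, \eqref{eq:marg}, and the inequality $1-\delta z\ge(1-\delta)^z$ for $z\in[0,1]$ give
\[
1-a_i=\sum_{\omega\in\Omega_i}w_{i\omega}(1-x_{i\omega})\ \ge\ \prod_t(1-\delta_t)^{\sum_\omega w_{i\omega}z^t_{i\omega}}\ \ge\ q^{a_i}.
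\]
Thus $q\le(1-a_i)^{1/a_i}\le(1-p)^{1/p}$.
\end{proof}

\begin{lemma}\label{lem:high}
A feasible plan of value at least $(1-r^2)\OPT$ can be computed deterministically in polynomial time.
\end{lemma}

\begin{proof}
Process the agents of $I$ in order. For each state keep a distribution $\mu_\omega$ over sets $X\subseteq N_\omega$ of accepted agents, starting from $X=\emptyset$. Let $Y$ consist of $X$ and the unprocessed agents of $N_\omega$.

Consider the turn of agent $i$. For $\omega\in\Omega_i$ and $X$ in the support of $\mu_\omega$, put
\[
\alpha:=f_\omega(i\mid X),\qquad\beta:=f_\omega(i\mid Y\setminus\{i\}),\qquad\text{so that }\alpha\ge\beta\ge0.
\]
We will add $i$ to $X$ with a probability $z=z(\omega,X)$; otherwise $i$ leaves $Y$. The \emph{load} of $z$ is $\sum_{\omega\in\Omega_i}w_{i\omega}\E_{X\sim\mu_\omega}z$. Define
\[
D(z,o;\alpha,\beta):=r^2z\alpha-(1-r)^2(1-z)\beta+2r(1-r)\big[z(1-o)\beta-(1-z)o\alpha\big].
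\]
Among all $z$ of load at most $a_i$, the algorithm chooses one that maximizes
\[
\Delta(z):=\min_{o\in P_i}\ \sum_{\omega\in\Omega_i}\lambda_\omega\,\E_{X\sim\mu_\omega}D(z,o_\omega;\alpha,\beta).
\]
Later turns do not change the marginals of $i$, so the final plan is feasible.

\smallskip
\noindent\emph{The maximum is nonnegative.} For a price $y\ge0$ put $c=c_\omega:=yw_{i\omega}/\lambda_\omega$. Call $z$ a \emph{response} to $y$ if, at every $(\omega,X)$,
\[
z=1\ \text{ if }c<\beta,\qquad z=0\ \text{ if }c>\alpha,\qquad(\alpha-\beta)z=\alpha-c\ \text{ if }\beta\le c\le\alpha.
\]
The constant $1$ is a response to $y=0$, and the constant $0$ is a response to every large $y$. Each coordinate of a response is continuous and nonincreasing in $y$, except for a jump at $\alpha=\beta=c$, where all values in $[0,1]$ are allowed. So some price $y$ has a response $z$ of load exactly $a_i$.

Since $D$ is linear in $(\alpha,\beta)$,
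\[
D(z,o;\alpha,\beta)=D(z,o;\alpha-c,\beta-c)+c\big[z-(1-r)^2-2r(1-r)o\big].
\]
The first term on the right is nonnegative for every $o\in[0,1]$. This is immediate when $c<\beta$ or $c>\alpha$. In the remaining case $\alpha-c=z(\alpha-\beta)$ and $\beta-c=-(1-z)(\alpha-\beta)$, and the term equals
\[
(\alpha-\beta)\big(rz-(1-r)(1-z)\big)^2.
\]
Averaging the second term, and using $\sum_\omega w_{i\omega}o_\omega\le a_i$ and~\eqref{eq:r}, we obtain
\[
\Delta(z)\ \ge\ y\big[a_i-(1-r)^2-2r(1-r)a_i\big]\ =\ y\,(a_i-p)\big(r^2+(1-r)^2\big)\ \ge\ 0.
\]

\smallskip
\noindent\emph{The value of the plan.} Put $M:=(O_\omega\cup X)\cap Y$ and
\[
\Psi:=\sum_\omega\lambda_\omega\,\E\big[r^2f_\omega(X)+(1-r)^2f_\omega(Y)+2r(1-r)f_\omega(M)\big].
\]
Note that $X\subseteq M\subseteq Y$. If $i$ is accepted, $f_\omega(X)$ rises by $\alpha$. The set $M$ changes only if $i\notin O_\omega$, and then $f_\omega(M)$ rises by at least $\beta$. If $i$ is rejected, $f_\omega(Y)$ falls by $\beta$. The set $M$ changes only if $i\in O_\omega$, and then $f_\omega(M)$ falls by at most $\alpha$.

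Since $O_\omega$ is independent of $X$, taking $o_\omega=x^*_{i\omega}$ shows that the turn changes $\Psi$ by at least $\Delta(z)\ge0$. Initially $Y=N_\omega$ and $M=O_\omega$, so
\[
\Psi\ge\big((1-r)^2+2r(1-r)\big)\OPT=(1-r^2)\OPT.
\]
At the end $X=M=Y$, and $\Psi$ is the value of the plan.

\smallskip
\noindent\emph{Running time.} Take the masses $\mu_\omega(X)z(\omega,X)\in[0,\mu_\omega(X)]$ as variables. The part of $\Delta$ that involves $o$ is $-2r(1-r)\max_{o\in P_i}\sum_\omega o_\omega K_\omega$, where $K_\omega:=\lambda_\omega\E[z\beta+(1-z)\alpha]$. By duality,
\[
\max_{o\in P_i}\sum_\omega o_\omega K_\omega=\min\Big\{a_it+\sum_\omega t_\omega:\ t\ge0,\ \ t_\omega\ge0\text{ and }w_{i\omega}t+t_\omega\ge K_\omega\text{ for all }\omega\in\Omega_i\Big\}.
\]
A turn is therefore a linear program with at most $|\Omega|+1$ constraints besides bounds on single variables. At a vertex, at most $|\Omega|+1$ masses lie strictly between their bounds. So the total support grows by at most $|\Omega|+1$ per turn.

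The constraint matrix is built from input numbers and oracle answers. The current probabilities enter only the bounds and right-hand sides, and they enter linearly. By Cramer's rule, their common denominator gains polynomially many bits per turn.

Finally, $r$ occurs only in the objective, through weights proportional to $1-p$, $p$ and $2\sqrt{p(1-p)}$. With these weights, the objective values of two vertices differ by $b+b'\sqrt{p(1-p)}$, for rationals $b,b'$ of polynomial bit length. Such a number is zero or has absolute value at least $2^{-\mathrm{poly}}$ (if the root is irrational, multiply by the conjugate). Replacing the root by an approximation with polynomially many bits therefore yields an exactly optimal vertex.
\end{proof}

\subsection{Hardness of Approximation at a Given Level}

In the lower bounds, an algorithm may be randomized and may use unlimited computation. It queries the oracles and then outputs a policy, in any representation.

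\begin{theorem}\label{thm:hard}
Fix a rational $p\in(0,1)$ and $\varepsilon>0$. Consider instances with at most $n$ agents, all of persuasion level $p$, and with state-dependent nonnegative monotone submodular utilities. An algorithm that obtains revenue $(\rho(p)+\varepsilon)\OPT$ with probability at least $1/2$ on every such instance needs $2^{\Omega(n)}$ value queries. This holds for a number of states that depends only on $p$, and three states suffice if $p>1/2$.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:hard}}

Call a twice continuously differentiable function $F:[0,1]^d\to\R_+$ \emph{admissible} if its first partial derivatives are nonnegative, its second partial derivatives are nonpositive, and at each point $t\one$ all its first partial derivatives are equal. Its \emph{diagonal} $\phi(t):=F(t\one)$ is nondecreasing and concave. Let $\bar x$ be the average of the coordinates of $x$, and let $\xi(x):=\|x-\bar x\one\|_2$.

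The following lemma is a variant of Vondr\'ak's smoothing lemma~\cite{Von13}. We prove it because we do not assume a symmetry group.

\begin{lemma}\label{lem:flat}
For every admissible $F$ and $\eta>0$ there are $\delta>0$ and a twice continuously differentiable $\widehat F\ge0$ such that:
\begin{itemize}
\item $|\widehat F-F|\le\eta$;
\item the first partial derivatives of $\widehat F$ are at least $\delta$, and the second are at most $-\delta$;
\item $\widehat F(x)=\widehat F(\bar x\one)$ whenever $\xi(x)\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Implicit constants depend only on $F$ and $d$. The function $H(x):=F(x)-\phi(\bar x)$ and its gradient vanish where $\xi=0$. Hence $H=O(\xi^2)$ and $\nabla H=O(\xi)$.

Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $L\ge1$ let $\theta:=\chi(L^{-1}\ln\xi)$, with $\theta:=0$ where $\xi=0$. Then $\theta=0$ for $\xi\le e^{-2L}$ and $\theta=1$ for $\xi\ge e^{-L}$. The first partial derivatives of $\theta$ are $O(1/(L\xi))$ and the second are $O(1/(L\xi^2))$.

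Consider the nonnegative function $\phi(\bar x)+\theta H=\theta F+(1-\theta)\phi(\bar x)$. It is within $O(e^{-2L})$ of $F$. By the product rule, each of its first and second partial derivatives is within $O(1/L)$ of a convex combination of the corresponding derivatives of $F$ and $\phi(\bar x)$.

Obtain $\widehat F$ by adding $\frac\eta4(3\bar x-\bar x^2)$. This term lies in $[0,\eta/2]$, has first partial derivatives at least $\eta/(4d)$, and has second partial derivatives $-\eta/(2d^2)$. It remains to take $L$ large and then $\delta$ small.
\end{proof}

The next lemma turns admissible functions into persuasion instances.

\begin{lemma}\label{lem:embed}
Let $F_1,\dots,F_h$ be admissible functions on $[0,1]^d$ with diagonals $\phi_1,\dots,\phi_h$. Let $\pi,w$ be positive rational probability vectors on $[h]$, let $p\in(0,1)$ be rational, and put
\[
U:=\max\Big\{\sum_\omega\pi_\omega\phi_\omega(t_\omega):\ t\in[0,1]^h,\ \sum_\omega w_\omega t_\omega\le p\Big\}.
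\]
Suppose that random sets $J_\omega\subseteq[d]$ satisfy $\sum_\omega w_\omega\Pr[j\in J_\omega]\le p$ for all $j$, and that $W:=\sum_\omega\pi_\omega\E F_\omega(\one_{J_\omega})>0$. Then, for fixed $\varepsilon>0$, achieving ratio $U/W+\varepsilon$ with probability $1/2$ needs $2^{\Omega(n)}$ queries on instances with $h+1$ states and all levels equal to $p$. If $h=1$, the sender's utility in these instances is state-independent.
\end{lemma}

\begin{proof}
Fix small rationals $\eta,\gamma>0$. State $0$ has probability $\gamma$, and state $\omega\in[h]$ has probability $\lambda_\omega:=(1-\gamma)\pi_\omega$. Set $u_i(0):=p/\gamma$ and $u_i(\omega):=-w_\omega/\lambda_\omega$. Then $a_i=p$ and $w_{i\omega}=w_\omega$ for every agent.

Partition $n=dk$ agents uniformly at random into classes $C_1,\dots,C_d$ of size $k$, and put $x_j(S):=|S\cap C_j|/k$. Apply Lemma~\ref{lem:flat} to each $F_\omega$, with a common $\delta$. Let $V_\omega(S)$ be $\widehat F_\omega(x(S))$ rounded down to a multiple of $n^{-3}$, and let $V_0:=V_1$. Before rounding, the first differences are at least $\delta/k$ and the second differences are at most $-\delta/k^2$. So for large $n$ the utilities are monotone and submodular. The plan that selects $\bigcup_{j\in J_\omega}C_j$ in state $\omega$ is feasible, and thus
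\[
\OPT\ge(1-\gamma)(W-2\eta).
\]

Call $S$ \emph{balanced} if $\xi(x(S))\le\delta$. On balanced sets, $V_\omega(S)$ is a fixed function of $|S|$. Hoeffding's inequality for sampling without replacement~\cite{Hoe} gives $\Pr[\,|x_j(S)-|S|/n|>t\,]\le2e^{-2kt^2}$. A fixed set is therefore unbalanced with probability at most $\zeta:=2d\,e^{-2k\delta^2/d}$.

Fix the random bits of an algorithm that makes at most $Q$ queries, and answer every query as if the set were balanced. The resulting queries and policy do not depend on the partition. Neither does the joint law of the state and the set $S$ of adopters under this policy, because the agents' decisions do not involve the $V_\omega$. By the union bound and Markov's inequality, both of the following hold except with probability $(Q+1/\eta)\zeta$ over the partition:
\begin{itemize}
\item all the queries are balanced, so the true run outputs this same policy;
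\item under this policy, $S$ is unbalanced with probability at most $\eta$.
\end{itemize}
Averaging the first claim of Lemma~\ref{lem:plan} over the agents shows that $t_\omega:=\E[\,|S|/n\mid\omega\,]$ satisfies $\sum_\omega w_\omega t_\omega\le p$. When the two events hold, Jensen's inequality bounds the revenue by
\[
\sum_\omega\pi_\omega\phi_\omega(t_\omega)+\eta+C(\eta+\gamma)\ \le\ U+\eta+C(\eta+\gamma),\qquad C:=1+\max_\omega F_\omega(\one).
\]
For small $\eta$ and $\gamma$ this is less than $(U/W+\varepsilon)\OPT$. Success with probability $1/2$ on every instance thus requires $(Q+1/\eta)\zeta\ge1/2$.
\end{proof}

We now choose the functions, distinguishing the two branches of $\rho$.

\smallskip
\noindent\emph{The case $p\le1/2$.} Write $p=\ell/d$ and $m:=1/p\ge2$. Take $h=d$, let $\pi$ and $w$ be uniform, and let $J_\omega:=\{\omega,\dots,\omega+\ell-1\}$ modulo $d$. Each $j$ lies in a $p$ fraction of these sets. Let $y$ and $y'$ be the averages of $x$ over $J_\omega$ and over its complement. For $\tau\in(0,1)$ define
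\[
F_\omega(x):=1-(1-\tau y)(1-\tau y')^{m-1}.
\]
The derivatives have the required signs because $m-1\ge1$. Since $(m-1)/(d-\ell)=1/\ell$, every first partial derivative at $t\one$ equals $(\tau/\ell)(1-\tau t)^{m-1}$. So $F_\omega$ is admissible, with diagonal $1-(1-\tau t)^m$. By concavity $U\le1-(1-p)^m$, while $W=\tau$. Apply Lemma~\ref{lem:embed} with $\tau$ close to $1$.

\smallskip
\noindent\emph{The case $p>1/2$.} Take $h=d=2$ and
\[
F_1(x):=\tfrac12(x_1+x_2),\qquad F_2(x):=1-(1-x_1)(1-x_2),\qquad w:=(2p-1,\ 2-2p).
\]
Both functions are admissible. Let $J_1:=\{1,2\}$ and let $J_2$ be a uniformly random singleton. Then $w_1+w_2/2=p$, and $W=1$ for every $\pi$.

Choose $\pi:=(w_1,w_2/(2r))/Z$, where $Z:=w_1+w_2/(2r)$. By~\eqref{eq:r} we have $w_1r^2+w_2r=1-p$. If $t$ is feasible in the definition of $U$, then $v:=\one-t$ satisfies $w_1v_1+w_2v_2\ge1-p$. Using $v_2^2\ge2rv_2-r^2$, we get
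\[
1-\sum_\omega\pi_\omega\phi_\omega(t_\omega)=\pi_1v_1+\pi_2v_2^2\ \ge\ \frac{w_1v_1+w_2v_2-w_2r/2}{Z}\ \ge\ \frac{w_1r^2+w_2r/2}{Z}=r^2.
\]
Hence $U\le1-r^2$. Replacing $\pi$ by a nearby rational vector changes $U$ arbitrarily little, and Lemma~\ref{lem:embed} completes the proof of Theorem~\ref{thm:hard}. \qed

\section{Two States of Nature}\label{sec:two}

With two states, each agent of $I$ has exactly one bad state. The \emph{independent policy} of~\cite{DX} is the plan that, in state $\omega$, includes each $i\in N_\omega$ independently with probability $a_i$. It makes no queries. Define
\[
\kappa(p):=\inf_f\frac{F(p\one)}{f^+(p\one)},
\]
where $f$ ranges over the nonzero, nonnegative, monotone submodular functions on finite sets.

\begin{theorem}\label{thm:two}
Let $p\in(0,1)$ be rational, and consider two-state instances of level $p$ with nonnegative monotone submodular utilities.
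\begin{enumerate}
\item[(a)] The independent policy earns at least $\kappa(p)\OPT$. For fixed $\varepsilon>0$, earning $(\kappa(p)+\varepsilon)\OPT$ with probability $1/2$ on all instances with at most $n$ agents needs $2^{\Omega(n)}$ value queries, even if the sender's utility is state-independent.
\item[(b)] If $p\ge1/2$, then $\kappa(p)\ge1-(1-p)p^{p/(1-p)}$, with equality when $1/(1-p)$ is an integer.
\item[(c)] If $1/p$ is an integer, then $\kappa(p)=\rho(p)$. Otherwise $\kappa(p)>\rho(p)$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:hard}, this shows that for $p>1/2$ a third state already lowers the optimal ratio, if the sender's utility may depend on the state.

\subsection{Proof of Theorem~\ref{thm:two}}

\noindent\emph{Part (a), the guarantee.} By Lemma~\ref{lem:plan}, $\OPT=\sum_\omega\lambda_\omega f_\omega^+((a_i)_{i\in N_\omega})$. So it suffices to show that $F(a)\ge\kappa(p)f^+(a)$ for every nonnegative monotone submodular $f$ on a set $N$ and every rational $a\in[p,1]^N$.

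Choose a positive integer $L$ such that all $L_i:=Lp/a_i$ are integers. Replace each $i$ by a set $C_i$ of $L$ copies, and define
\[
\tilde f(S):=F\Big(\big(\min\{1,|S\cap C_i|/L_i\}\big)_{i\in N}\Big).
\]
The marginal value of a copy of $i$ is the increase in coordinate $i$ times $\partial_iF$. Both factors are nonnegative and nonincreasing in $S$, so $\tilde f$ is monotone and submodular.

If copies are sampled independently with probability $p$, the coordinates are independent and have means at most $a_i$. Hence the multilinear extension of $\tilde f$ satisfies $\tilde F(p\one)\le F(a)$. Next draw a set $O$ attaining $f^+(a)$, and take a uniformly random $L_i$-subset of $C_i$ for each $i\in O$. Every copy is taken with probability at most $p$, and the value of the resulting set is $f(O)$. Therefore
\[
F(a)\ \ge\ \tilde F(p\one)\ \ge\ \kappa(p)\tilde f^+(p\one)\ \ge\ \kappa(p)f^+(a).
\]

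\smallskip
\noindent\emph{Part (a), the lower bound.} Choose $f$ on $N$ with $F(p\one)/f^+(p\one)\le\kappa(p)+\varepsilon/2$. The linear program for $f^+(p\one)$, with marginals exactly $p$, has a rational optimal solution. Write it as the uniform distribution on a list $O_1,\dots,O_M$. Each $E_i:=\{j:i\in O_j\}$ then has size $pM$.

Let $N^*$ consist of the pairs $(i,E)$ with $i\in N$, $E\subseteq[M]$ and $|E|=pM$. The product $\mathcal G$ of the cyclic shifts of $N$ and the permutations of $[M]$ acts transitively on $N^*$. Define
\[
f^*(S):=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}f\big(\{i\in N:g(i,E_i)\in S\}\big).
\]
This function is monotone, submodular and invariant under $\mathcal G$, so its multilinear extension is admissible. Each map $i\mapsto g(i,E_i)$ is injective, so the diagonal of that extension is $F(t\one)$.

Let $J:=\{(i,E):j\in E\}$ for a uniformly random $j\in[M]$. This set has marginals $p$, and $f^*(J)=\frac1M\sum_{j'}f(O_{j'})=f^+(p\one)$. Apply Lemma~\ref{lem:embed} with $h=1$, $U=F(p\one)$ and $W=f^+(p\one)$.

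\medskip
For the remaining parts, call $(f,O)$ a \emph{normalized pair} if $f$ is nonnegative, monotone and submodular, $O$ has all marginals equal to $p$, and $\E f(O)=f^+(p\one)=1$. Then $\kappa(p)$ is the infimum of $F(p\one)$ over normalized pairs.

\smallskip
\noindent\emph{Part (b).} Take a normalized pair, and put $\phi(t):=F(t\one)$ and $k:=1/(1-p)$. Concavity along $\one_O$ and along $\one_{N\setminus O}$ gives
\[
tf(O)\ \le\ F(t\one_O)\ \le\ \phi(t)-t\sum_{i\notin O}\partial_iF(t\one).
\]
Taking expectations, $t\le\phi(t)-t\phi'(t)/k$. Equivalently, $(t^{-k}\phi(t))'\le-kt^{-k}$. Integrate over $[p,1]$, and use $\phi(1)\ge1$ and $k/(k-1)=1/p$, to get
\[
p^{-k}\phi(p)\ \ge\ 1+\frac{p^{1-k}-1}{p}.
\]
Thus $\phi(p)\ge1-(1-p)p^{k-1}$, and $k-1=p/(1-p)$.

If $k$ is an integer, take $f(S):=\min\{|S|,k-1\}$ on $k$ elements. A random $(k-1)$-subset shows that $f^+(p\one)=k-1$, while $F(p\one)=k-1-p^k$. The ratio of the two equals the bound.

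\smallskip
\noindent\emph{Part (c).} Suppose first that $p>1/2$, so that $1/p$ is not an integer. With $b:=p/(1-p)>1$ we have $p^{b}=(1+1/b)^{-b}<1/2$. Also $(\sqrt p+\sqrt{1-p})^2\le2$. By part (b),
\[
1-\kappa(p)<(1-p)/2\le1-\rho(p).
\]
If $1/p$ is an integer, the function $\min\{|S|,1\}$ on $1/p$ elements shows that $\kappa(p)\le\rho(p)$. The rest of part (c) is the following lemma, which we prove in Section~\ref{sec:rigid}.

\begin{lemma}\label{lem:rigid}
We have $\kappa(p)\ge1-(1-p)^{1/p}$, and the inequality is strict if $1/p$ is not an integer.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

Put $m:=1/p$. For a normalized pair define $G(v):=1-F(\one-v)$ on $[0,1]^N$. Then $G\le1$, and all second partial derivatives of $G$ are nonnegative. For vectors $0\le h\le v$ let
\[
R(v,h):=G(v-h)-G(v)+h\cdot\nabla G(v).
\]
We have $R(v,0)=0$ and $\partial R/\partial h_i=\partial_iG(v)-\partial_iG(v-h)\ge0$. So $R$ is nonnegative and nondecreasing in $h$.

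Let $v_O$ agree with $v$ on $O$ and vanish elsewhere. By monotonicity $G(v-v_O)\le1-f(O)$, and the right side has mean zero. Since $\E v_O=pv$, every fixed $v$ satisfies
\begin{equation}\label{eq:slack}
0\ \le\ \E R(v,v_O)\ \le\ p\,v\cdot\nabla G(v)-G(v).
\end{equation}
Taking $v=z\one$ shows that $G(z\one)/z^m$ is nondecreasing on $(0,1]$, and hence at most $G(\one)\le1$. At $z=1-p$ this is the first claim.

Now suppose that $m$ is not an integer, and that $F(p\one)\to1-(1-p)^m$ along some sequence of normalized pairs. Their ground sets may grow. All limits below are taken along this sequence. The monotonicity of $G(z\one)/z^m$ implies
\begin{equation}\label{eq:base}
G(z\one)\to z^m\qquad\text{for all }z\in[1-p,1].
\end{equation}

Put $K:=\lceil m\rceil$ and $\mathcal U:=\{(s,z):0<s<z,\ 1-p<z<1\}$. Let $O_1,O_2,\dots$ be independent copies of $O$. For $(s,z)\in\mathcal U$, start from $v^0:=z\one$. Obtain $v^j$ from $v^{j-1}$ by lowering the coordinates in $O_j\setminus(O_1\cup\dots\cup O_{j-1})$ from $z$ to
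\[
\sigma_j:=\begin{cases}s&\text{if }j\le K,\\0&\text{if }j>K.\end{cases}
\]
Define $g_j(s,z):=\E G(v^j)\le1$. Each coordinate of $v^j$ is $s$, $z$ or $0$, in a pattern that does not depend on $(s,z)$. Hence $g_j$ is a polynomial, it is convex in each variable separately, and
\[
\E\big[v^j\cdot\nabla G(v^j)\big]=s\,\partial_sg_j+z\,\partial_zg_j.
\]

The step $h:=v^{j-1}-v^j$ satisfies $0\le h\le(v^{j-1})_{O_j}$. Each coordinate still at $z$ is lowered with probability $p$, so $\E[h\cdot\nabla G(v^{j-1})]=p(z-\sigma_j)\partial_zg_{j-1}$. Apply~\eqref{eq:slack} conditionally on $v^{j-1}$ and use the monotonicity of $R$. This yields
\begin{equation}\label{eq:step}
0\ \le\ g_j-g_{j-1}+p(z-\sigma_j)\,\partial_zg_{j-1}\ \le\ p\,(s\,\partial_sg_{j-1}+z\,\partial_zg_{j-1})-g_{j-1}.
\end{equation}

We claim that, for each fixed $j$, the function $g_j$ converges pointwise on $\mathcal U$ to a finite sum
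\[
\Gamma_j(s,z)=\sum_kc_{j,k}\,s^kz^{m-k}.
\]
For $j=0$ this is~\eqref{eq:base}. Assume it for $j-1$. If differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge too, being squeezed between difference quotients. So both partial derivatives of $g_{j-1}$ converge to those of $\Gamma_{j-1}$. Since $\Gamma_{j-1}$ is homogeneous of degree $m=1/p$, the right side of~\eqref{eq:step} tends to zero. Hence $g_j$ converges to
\[
\Gamma_j=\Gamma_{j-1}-p(z-\sigma_j)\,\partial_z\Gamma_{j-1}.
\]
On a single term this recursion acts by
\begin{equation}\label{eq:mono}
s^kz^{m-k}\ \longmapsto\ kp\,s^kz^{m-k}+(1-kp)\,\sigma_j\,s^kz^{m-k-1}.
\end{equation}
As $\sigma_j$ is $s$ or $0$, the claim follows.

In the first $K$ steps, \eqref{eq:mono} is applied only with $k\le K-1<m$, where $1-kp>0$. All coefficients of $\Gamma_K$ are therefore nonnegative, and $c_{K,K}=\prod_{k=0}^{K-1}(1-kp)>0$. Each later step has $\sigma_j=0$ and multiplies the $k$th coefficient by $kp$. Thus, at any fixed point of $\mathcal U$ and for every $j\ge K$,
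\[
1\ \ge\ \Gamma_j(s,z)\ \ge\ c_{K,K}\,(Kp)^{j-K}s^Kz^{m-K}.
\]
Because $m$ is not an integer, $Kp>1$, and the right side is unbounded in $j$. This contradiction proves the lemma, and with it Theorem~\ref{thm:two}. \qed

\end{document}
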